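\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\mi}{\mathrm{mi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\to}}

\title{\textbf{Multiple imputation and the wild bootstrap in survival
sensitivity analysis: a short proof by coupling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity analyses of censored trial data often impute event times from a
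$\delta$-adjusted or control-based Cox model. The main result of the SMIM
framework of Yang, Zhang, Liu and Guan is that the multiple imputation
estimator is asymptotically normal and that a wild bootstrap consistently
estimates its distribution. We give a short proof. Each imputation is coupled
with the one that the same random number would produce under the true model.
The estimator then reduces to a sum of independent terms, and the classical
central limit theorem and the Berry--Esseen inequality replace the limit
theory for martingale arrays. One calculation covers both sensitivity models.
The proof allows unbounded covariates and any fixed number of imputations, and
it includes quantile estimands. It also corrects the printed formula for the
terms that are resampled.
\end{abstract}

\section{Introduction}

When patients leave a clinical trial early, the data cannot tell whether their
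later risk resembles that of the patients who stay. An analysis that assumes
censoring at random is therefore usually repeated under other assumptions. The
$\delta$-adjusted models multiply the hazard after dropout by a constant
\citep{jackson,lipkovich}, and the control-based models take it from the
control arm \citep{lu,atkinson}. Both are implemented by multiple imputation
(MI), for which Rubin's variance formula need not be consistent
\citep{meng,robins}.

For parametric imputation models, \citet{wang} and \citet{robins} obtained
consistent variance estimators from expansions into independent terms.
\citet{nordland} use influence functions in a similar way for conditional mean
imputation. \citet{guan} instead wrote the MI estimator as a martingale and
resampled its increments. \citet{yang}, henceforth YZLG, carried that approach
to Cox imputation models. Their Theorem 1 gives asymptotic normality, and their
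Theorem 2 gives consistency of the wild bootstrap. Their proof, the only one we
know of, expands the estimator separately for each sensitivity model, orders
the terms along a filtration, and applies the martingale central limit theorem
and a resampling theorem of \citet{pauly}.

In this article, we prove both theorems with sums of independent variables.
Apart from textbook probability, the only input is the expansion of the
ordinary Cox and Breslow estimators \citep{andersen}, on which YZLG also rely.
The devices we use are old. Holding random numbers fixed while a parameter
varies is standard for simulation estimators \citep{pakes}. We project a double
sum as in \citet{hoeffding} and treat quantiles as in \citet{ghosh}. Multiplier
resampling for Cox survival curves appears in \citet{lin}. Our contribution is
to show that these devices suffice. One formula in YZLG must be corrected for
their theorems to hold, as Remark \ref{rem:correct} explains.

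Section \ref{sec:setup} sets up the problem, Section \ref{sec:models} describes
the imputation models, and Section \ref{sec:wb} states the results. Section
\ref{sec:end} closes with some comments. The supporting information at the end
gives the proofs in full.

\section{Setup}\label{sec:setup}

\subsection{Notation and estimands}

Subject $i$ has covariates $X_i$, treatment $A_i\in\{0,1\}$, event time $T_i$
and censoring time $C_i$. We observe $O_i=\{X_i,A_i,U_i,I_i,(1-I_i)R_i\}$,
where $U_i=T_i\wedge C_i$, $I_i=\one(T_i\le C_i)$, and $R_i$ is $1$ for
administrative censoring and $2$ for dropout. The arms are independent i.i.d.\
samples with laws $P_a$ and sizes $n_a$, and $n_a/n\to\pi_a\in(0,1)$. By
randomization, $X$ has the same law in both arms. Write $\E_a$ for expectation
in arm $a$, and put $w_i=1/n_{A_i}$, so that $\sum_iw_i=2$.

Let $S_a(t)=\bP(T\ge t\mid A=a)$ under the sensitivity model; YZLG denote it by
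$S_a^{\mathrm{sen}}$. The estimand $\Delta=\Psi(S_1,S_0)$ depends on these
curves on an interval $[0,\tau]$.

\subsection{MI and asymptotic linearity}

Fix $m\ge1$. Let $T_{ij}^*$ be the $j$th imputed event time of subject $i$,
with $T^*_{ij}=T_i$ if the event is observed. Define
\[
\hat S_a^{(j)}(t)=\sum_{i:A_i=a}w_i\one(T^*_{ij}\ge t),\qquad
\hat S_{a,\mi}=\frac1m\sum_{j=1}^m\hat S_a^{(j)},\qquad
\hat\Delta_{\mi}=\frac1m\sum_{j=1}^m\Psi(\hat S_1^{(j)},\hat S_0^{(j)}).
\]
Like YZLG, we consider estimands with a linear approximation
\begin{equation}\label{eq:lin}
\Psi(\hat S_1^{(j)},\hat S_0^{(j)})-\Delta
=\sum_{a=0}^1\int(\hat S_a^{(j)}-S_a)\de\nu_a+o_p(n^{-1/2}).
\end{equation}
Here $\nu_a$ is a finite signed measure on $[0,\tau]$, which they write as
$\psi_a(t)\de t$. Let $\iota_t$ be the unit mass at $t$.

\begin{example}[Treatment effect estimands]\label{eg}
YZLG list five estimands. We prove \eqref{eq:lin} for each of them in Section
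\ref{sec:pf1}.
\begin{enumerate}
\item[a)] The survival difference $S_1(\tau)-S_0(\tau)$, with
$\nu_1=-\nu_0=\iota_\tau$.
\item[b)] The difference in restricted mean survival time, with
$\de\nu_1=-\de\nu_0=\de t$.
\item[c)] Its version with an integrable weight $\omega$, with
$\de\nu_1=-\de\nu_0=\omega(t)\de t$.
\item[d)] The ratio $\rho_1/\rho_0$, where $\rho_a=\int_0^\tau(1-S_a)\de t$ and
$\rho_0>0$, with $\de\nu_1=-\rho_0^{-1}\de t$ and
$\de\nu_0=\Delta\rho_0^{-1}\de t$.
\item[e)] The quantile difference $q_1-q_0$, where
$q_a=\inf\{t:S_a(t)\le\alpha\}\in(0,\tau)$ and $S_a$ has derivative $-f_a<0$ at
$q_a$, with $\nu_1=\iota_{q_1}/f_1$ and $\nu_0=-\iota_{q_0}/f_0$.
\end{enumerate}
\end{example}

\subsection{Outline of the proof}

The completed records are dependent only because they share a fitted model. Had
we imputed from the true model with the same random numbers, they would be
independent. At any given time, the two imputations disagree on the survival of
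a vanishing fraction of subjects. Their total difference can therefore be
replaced by its conditional mean given the data. That mean is a smooth function
of the Cox fit, and one Taylor expansion makes it linear. For the bootstrap, it
is then enough to estimate the summands consistently in mean square. By
symmetry, this can be checked on one or two fixed subjects.

\section{Delta-adjusted and control-based models}\label{sec:models}

\subsection{Cox models for the observed data}

While under observation, a subject in arm $a$ has cumulative hazard
$\Lambda_a(t\mid x)=e^{\beta_a^\T x}\Lambda_a(t)$, where
$\Lambda_a(t)=\int_0^t\lambda_a(u)\de u$. That is, with
$N_i(t)=I_i\one(U_i\le t)$ and $Y_i(t)=\one(U_i\ge t)$,
\[
M_i(t)=N_i(t)-\Lambda_{A_i}(t\wedge U_i\mid X_i)
\]
is a martingale. Let $\hat\beta_a$ be the partial likelihood estimator from arm
$a$, fitted on $[0,L]$ with $L\ge\tau$. Let $\hat\Lambda_a$ be the Breslow
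estimator, and put
$\hat\Lambda_a(t\mid x)=e^{\hat\beta_a^\T x}\hat\Lambda_a(t)$.

\begin{assumption}[Positivity and regularity]\label{as:reg}
For $a=0,1$: (i) $\exp\{-\Lambda_a(L\mid X)\}\ge c$ almost surely for some
$c>0$; (ii) Conditions A--D of \citet{andersen} hold in arm $a$ on $[0,L]$.
\end{assumption}

For $L=\tau$, these are Assumptions 1 and S1 of YZLG. Define
\[
s_a(u)=\E_a\{Y(u)e^{\beta_a^\T X}\},\qquad
\mu_a(u)=\E_a\{Y(u)e^{\beta_a^\T X}X\}/s_a(u),
\]
and let $\Gamma_a$ be the information matrix for $\beta_a$ per subject. The
influence of a subject $k$ of arm $a$ on $\hat\beta_a$ and on
$\hat\Lambda_a(t\mid x)$ is given by the mean-zero variables
\begin{equation}\label{eq:ell}
B_k=\Gamma_a^{-1}\int_0^L(X_k-\mu_a)\de M_k,\qquad
\ell_k(t\mid x)=e^{\beta_a^\T x}\left\{\int_0^t\frac{\de M_k}{s_a}
+B_k^\T\int_0^t(x-\mu_a)\de\Lambda_a\right\}.
\end{equation}

\subsection{One imputation rule for both sensitivity models}

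\begin{assumption}[Hazard after censoring]\label{as:sen}
Given $O_i$, a censored subject has hazard
$d_i\lambda_{b_i}(t)e^{\beta_{b_i}^\T X_i}$ for $t>U_i$, where
$b_i\in\{0,1\}$ and $d_i\ge0$ are fixed functions of $(A_i,R_i)$.
\end{assumption}

The $\delta$-adjusted model takes $(b_i,d_i)=(A_i,\delta)$ for dropouts. The
control-based model takes $(b_i,d_i)=(0,\delta)$ for treated dropouts. All
other subjects have $(b_i,d_i)=(A_i,1)$. The function
$p_i(t)=\bP(T_i\ge t\mid O_i)$ equals $1$ for $t\le U_i$, and
\begin{equation}\label{eq:p}
p_i(t)=(1-I_i)\exp\left[-d_i\{\Lambda_{b_i}(t\mid X_i)
-\Lambda_{b_i}(U_i\mid X_i)\}\right],\qquad t>U_i.
\end{equation}
In particular, $S_a(t)=\E_a\{p_i(t)\}$.

Imputation is by inverse transform sampling. With uniform variables $v_{ij}$ on
$(0,1)$, independent of each other and of the data, this means
\begin{equation}\label{eq:imp}
\one(T^*_{ij}\ge t)=\one\{v_{ij}\le\hat p_i(t)\},\qquad 0\le t\le\tau,
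\end{equation}
where $\hat p_i$ is $p_i$ computed from the fitted hazards. Exact inversion
reads the step function $\hat\Lambda_{b_i}(t\mid X_i)$ in \eqref{eq:p} at $t-$.
The numerical rule of YZLG, which requires an observed event after $\tau$ in
each arm, reads it at the first observed time at or after $t$. We allow either
reading.

\section{Wild bootstrap inference based on independent summands}\label{sec:wb}

\subsection{A representation by coupling}

Differentiating \eqref{eq:p} gives the influence of subject $k$ on the curve
from which subject $i$ is imputed:
\begin{equation}\label{eq:kappa}
\kappa_{ik}(t)=-\one(A_k=b_i)\,d_i\,p_i(t)
\{\ell_k(t\mid X_i)-\ell_k(t\wedge U_i\mid X_i)\}.
\end{equation}
Put $K_{ik}=K(O_i,O_k)=\int\kappa_{ik}\de\nu_{A_i}$, and define
\begin{equation}\label{eq:terms}
\begin{gathered}
y_i=\int(p_i-S_{A_i})\de\nu_{A_i},\qquad
\eps_{ij}=\int\{\one(v_{ij}\le p_i)-p_i\}\de\nu_{A_i},\\
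\phi_k=\sum_{a=0}^1\int K(o,O_k)\de P_a(o).
\end{gathered}
\end{equation}
These terms account for sampling, imputation and model fitting, respectively.
Each has mean zero and involves a single subject.

\begin{proposition}\label{prop}
Let Assumptions \ref{as:reg} and \ref{as:sen} hold. Let $\nu_0,\nu_1$ be
nonrandom signed measures on $[0,\tau]$, possibly depending on $n$, with
uniformly bounded total variation. For each $j$,
\[
\sum_{a=0}^1\int(\hat S_a^{(j)}-S_a)\de\nu_a
=\sum_{i=1}^nw_i(y_i+\phi_i+\eps_{ij})+o_p(n^{-1/2}).
\]
\end{proposition}

\begin{theorem}\label{th:clt}
Let Assumptions \ref{as:reg} and \ref{as:sen} hold. Let $\Delta$ be one of the
estimands in Example \ref{eg}, or any other estimand satisfying
\eqref{eq:lin}. Then $n^{1/2}(\hat\Delta_\mi-\Delta)\to\mathcal N(0,V)$ in
distribution, where
\[
V=\sum_{a=0}^1\frac1{\pi_a}\left[\E_a\{(y_i+\phi_i)^2\}
+\frac1m\E_a(\eps_{i1}^2)\right]<\infty.
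\]
\end{theorem}

\subsection{Wild bootstrap for the MI estimator}

Let $\hat\ell_k$ be \eqref{eq:ell} computed from $\hat\beta_a$,
$\hat\Lambda_a$ and the usual sample versions $\hat s_a,\hat\mu_a,\hat\Gamma_a$.
Let $\hat\kappa_{ik}$ be \eqref{eq:kappa} computed from $\hat p_i$ and
$\hat\ell_k$. If $\nu_a$ is known, take $\hat\nu_a=\nu_a$. Otherwise let
$\hat\nu_a$ be consistent in total variation, as the plug-in estimator is in
d), or, in e), substitute consistent estimators of $q_a$ and $f_a$. We take all
estimators to be unaffected by relabeling the subjects of an arm. Put
\begin{gather*}
\hat y_i=\int(\hat p_i-\hat S_{A_i,\mi})\de\hat\nu_{A_i},\qquad
\hat\eps_{ij}=\int\{\one(T^*_{ij}\ge t)-\hat p_i(t)\}\de\hat\nu_{A_i}(t),\\
\hat K_{ik}=\int\hat\kappa_{ik}\de\hat\nu_{A_i},\qquad
\hat\phi_k=\sum_{i=1}^nw_i\hat K_{ik}.
\end{gather*}
The procedure of YZLG is then the following.
\begin{description}
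\item[Step WB-1.] Form the $(1+m)n$ terms
$\hat\xi_{i0}=n^{1/2}w_i(\hat y_i+\hat\phi_i)$ and
$\hat\xi_{ij}=n^{1/2}w_i\hat\eps_{ij}/m$, $1\le j\le m$.
\item[Step WB-2.] Given the data and imputations, draw independent multipliers
$u_{ij}$ with mean $0$, variance $1$ and bounded fourth moments.
\item[Step WB-3.] Return
$W^*=n^{-1/2}\sum_{i=1}^n\sum_{j=0}^mu_{ij}\hat\xi_{ij}$.
\end{description}

\begin{theorem}\label{th:wb}
Under the conditions of Theorem \ref{th:clt}, if $V>0$, then
\[
\sup_r\left|\bP(n^{1/2}W^*\le r\mid O_{1:n})
-\bP\{n^{1/2}(\hat\Delta_\mi-\Delta)\le r\}\right|\pto0.
\]
This remains true if we also condition on the imputations, and if the $u_{ij}$
are the centered multinomial weights of the nonparametric bootstrap.
\end{theorem}

The condition $V>0$ is implicit in YZLG, whose proof divides by the limiting
standard deviation.

\begin{remark}[A correction]\label{rem:correct}
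The term $\phi_k$ collects the model-fitting terms that YZLG call
$\phi_{11,k}$, $\phi_{10,k}$ and $\phi_{0,k}$. By \eqref{eq:kappa}, for a
subject $k$ of arm $b$, the part of $\phi_k$ that does not involve $B_k$ is
\[
-\sum_{a=0}^1\int\!\int_0^t
\frac{\E_a\{\one(b_i=b,\,U_i<u)\,d_ie^{\beta_b^\T X_i}p_i(t)\}}{s_b(u)}
\de M_k(u)\de\nu_a(t).
\]
The arXiv text of YZLG instead integrates from $U_k$ to $t$, where $M_k$ is
constant. That formula cannot be kept. Take estimand a) with no covariates,
independent censoring and the $\delta$-adjusted model with $\delta=1$. In arm
$1$ we have $s_1(u)=S_1(u)\bP(C\ge u)$, and \eqref{eq:terms} gives
\[
y_k=-S_1(\tau)\int_0^\tau\frac{\bP(C\ge u)}{s_1(u)}\de M_k(u),\qquad
\phi_k=-S_1(\tau)\int_0^\tau\frac{\bP(C<u)}{s_1(u)}\de M_k(u).
\]
The sum is the Kaplan--Meier influence function, with variance
$S_1(\tau)^2\int_0^\tau s_1^{-1}\de\Lambda_1$. The printed formula gives
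$\phi_k=0$. This inserts the factor $\bP(C\ge u)^2$ in the last integral and
understates the variance. In addition, $\phi_{10,k}$ perturbs the treated
curve, so it must be integrated against $\nu_1$ rather than $\nu_0$. We have
also adjusted the signs in d) and e) of their Lemma 1. Theorems \ref{th:clt}
and \ref{th:wb} are their two theorems with these corrections.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The coupling removes the need to order the summands. This is convenient under
the control-based model, where imputations in one arm depend on data from the
other. The sensitivity model enters only through $(b_i,d_i)$, so arm-specific
values of $\delta$ and further reasons for censoring need no new argument.
Beyond Lemma \ref{lem:cox}, the proof makes little use of the Cox structure,
and we expect it to apply to other asymptotically linear hazard estimators.

\newpage
\begin{center}\textbf{\Large Supporting information}\end{center}
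\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section \ref{sec:pre} collects facts about the Cox fit. Sections
\ref{sec:pfprop}, \ref{sec:pf1} and \ref{sec:pf2} prove Proposition \ref{prop},
Theorem \ref{th:clt} and Theorem \ref{th:wb}. We write $\|\cdot\|$ for the
supremum over $[0,\tau]$ and $|x|$ for the $\ell_1$ norm of a vector. Constants
$C$ and factors $O_p(\cdot)$, $o_p(\cdot)$ never depend on the subject indices.

\section{Preliminary}\label{sec:pre}

Fix an arm $a$ and omit its subscript from the parameters. Under Conditions
A--D, $0<\Lambda(L)<\infty$, $s$ is bounded away from zero on $[0,L]$, and
$\Gamma$ is positive definite. The following hold uniformly on $[0,L]$
\citep[Theorems 3.2 and 3.4 and their proofs]{andersen}. The estimators
$\hat s,\hat\mu,\hat\Gamma$ are consistent, both $\hat\beta-\beta$ and
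$\hat\Lambda-\Lambda$ are $O_p(n^{-1/2})$, and
\begin{equation}\label{eq:ag}
\hat\beta-\beta=\sum_{k:A_k=a}w_kB_k+o_p(n^{-1/2}),\qquad
\hat\Lambda-\Lambda=\sum_{k:A_k=a}w_k\ell_k(\cdot\mid0)+o_p(n^{-1/2}).
\end{equation}
Andersen and Gill have risk-set averages in place of $s$ and $\mu$ in the
martingale integrals. These averages converge uniformly, so by Lenglart's
inequality the substitution costs $o_p(n^{-1/2})$. See also \citet{lopuhaa} for
the i.i.d.\ form.

\begin{lemma}\label{lem:cox}
There are variables $F_i=F(O_i)\ge1$ with finite fourth moments such that
\begin{gather}
\|\hat\Lambda_a(\cdot\mid X_i)-\Lambda_a(\cdot\mid X_i)\|
\le F_i\,O_p(n^{-1/2}),\label{eq:c1}\\
\Big\|\hat\Lambda_a(\cdot\mid X_i)-\Lambda_a(\cdot\mid X_i)
-\sum_{k:A_k=a}w_k\ell_k(\cdot\mid X_i)\Big\|
\le F_i\,o_p(n^{-1/2}),\label{eq:c2}\\
\|\ell_k(\cdot\mid X_i)\|\le CF_iF_k,\qquad
\|\hat\ell_k(\cdot\mid X_i)-\ell_k(\cdot\mid X_i)\|
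\le F_iF_k\,o_p(1).\label{eq:c3}
\end{gather}
\end{lemma}

\begin{proof}
Condition B at time $0$ says that the sample mean of $e^{\beta^\T X}$ has a
finite limit for each $\beta$ near $\beta_a$. Hence
$\E e^{\beta^\T X}<\infty$ for such $\beta$. Summing over the corners of a
small cube gives $\E e^{\beta_a^\T X+4\eta|X|}<\infty$ for some $\eta>0$. Take
\[
F_i=1+N_i(L)|X_i|+\sum_{a=0}^1e^{\beta_a^\T X_i+\eta|X_i|}.
\]
Its fourth moment is finite, because $e^{\beta_a^\T X}$ is bounded by
positivity and
$\E_a\{N(L)|X|^4\}\le\Lambda_a(L)\E(|X|^4e^{\beta_a^\T X})$. Near $\beta_a$,
the function $\beta\mapsto e^{\beta^\T X_i}$ and its first two derivatives are
bounded by $CF_i$. Taylor's formula and \eqref{eq:ag} give \eqref{eq:c1} and
\eqref{eq:c2}.

For \eqref{eq:c3}, let $h$ be $1$, $1/s$ or a coordinate of $\mu$, and let
$\hat h$ be its estimator. The function $h$ has bounded variation, since $s$ is
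monotone and each coordinate of $s\mu$ is a difference of monotone functions.
Integrating the last term below by parts, we get, uniformly in $t\le L$,
\[
\int_0^t\hat h\de\hat\Lambda-\int_0^th\de\Lambda
=\int_0^t(\hat h-h)\de\hat\Lambda+\int_0^th\de(\hat\Lambda-\Lambda)=o_p(1).
\]
Moreover,
$\int_0^th\de M_k=N_k(t)h(U_k)-e^{\beta^\T X_k}\int_0^{t\wedge U_k}h\de\Lambda$.
It follows that $B_k$ and $\int_0^t\de M_k/s$ are bounded by $CF_k$ and are
estimated with error at most $F_k\,o_p(1)$. The same holds, with $F_i$, for
$e^{\beta^\T X_i}$ and $e^{\beta^\T X_i}\int_0^t(X_i-\mu)\de\Lambda$.
Multiplying these bounds in \eqref{eq:ell} gives \eqref{eq:c3}.
\end{proof}

Thus $y_i$ and $\eps_{ij}$ are bounded, $\|\kappa_{ik}\|$ and $|K_{ik}|$ are at
most $CF_iF_k$, and $|\phi_k|\le CF_k$. The functions $p_i$ and $\kappa_{ik}$
jump only at observed event times, whose distribution has no atoms. So for each
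fixed $t$, almost surely,
\begin{equation}\label{eq:cont}
p_i\text{ and }\kappa_{ik}\text{ are continuous at }t,
\quad\text{and}\quad v_{ij}\ne p_i(t).
\end{equation}
In particular, $S_a$ is continuous.

\section{Proof of Proposition \ref{prop}}\label{sec:pfprop}

\emph{Expansion.} Either reading of $\hat\Lambda_{b_i}(t\mid X_i)$ in
\eqref{eq:imp} differs from its value at $t$ by at most one jump. This jump is
at most $e^{\hat\beta_{b_i}^\T X_i}/\{n_{b_i}\hat s_{b_i}(\tau)\}\le
F_i\,O_p(n^{-1})$, so it does not affect \eqref{eq:c1} or \eqref{eq:c2}. The
first two derivatives of $e^{-x}$ are bounded by $1$ on $[0,\infty)$. Hence
\begin{equation}\label{eq:taylor}
\|\hat p_i-p_i\|\le F_i\,O_p(n^{-1/2}),\qquad
\Big\|\hat p_i-p_i-\sum_kw_k\kappa_{ik}\Big\|\le F_i^2\,o_p(n^{-1/2}).
\end{equation}

\emph{Coupling.} Let
$g_i(t)=\one\{v_{ij}\le\hat p_i(t)\}-\one\{v_{ij}\le p_i(t)\}$. By
\eqref{eq:imp} and \eqref{eq:terms},
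\[
\sum_a\int(\hat S_a^{(j)}-S_a)\de\nu_a=\sum_iw_i(y_i+\eps_{ij})+G,
\qquad G=\sum_iw_i\int g_i\de\nu_{A_i}.
\]
Given the data, the $g_i$ are independent, and $g_i(t)$ has mean
$\hat p_i(t)-p_i(t)$ and second moment $|\hat p_i(t)-p_i(t)|$. By the
Cauchy--Schwarz inequality and \eqref{eq:taylor},
\begin{align*}
\operatorname{var}(G\mid O_{1:n})&\le C\sum_iw_i^2\|\hat p_i-p_i\|
=O_p(n^{-3/2}),\\
\E(G\mid O_{1:n})&=\sum_{i,k}w_iw_kK_{ik}+o_p(n^{-1/2}).
\end{align*}
Chebyshev's inequality gives $G=\sum_{i,k}w_iw_kK_{ik}+o_p(n^{-1/2})$.

\emph{Projection.} Put $D_{ik}=K_{ik}-\int K(o,O_k)\de P_{A_i}(o)$ and
\[
r_k=\sum_iw_iD_{ik}=\sum_iw_iK_{ik}-\phi_k.
\]
For $i\ne k$, $D_{ik}$ is centered given $O_k$ by construction. It is also
centered given $O_i$, because $\E\ell_k(t\mid x)=0$ for all $t$ and $x$. Two
such terms are therefore uncorrelated unless they involve the same pair of
subjects. All the $D_{ik}$, including the $D_{kk}$, have bounded second
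moments, and $w_i\le C/n$. Treating the diagonal terms by the triangle
inequality, we obtain
\begin{equation}\label{eq:proj}
\E\Big(\sum_kw_kr_k\Big)^2\le Cn^{-2},\qquad \E r_k^2\le Cn^{-1}.
\end{equation}
The first bound gives $G=\sum_kw_k\phi_k+o_p(n^{-1/2})$, as required. \qed

\section{Proof of Theorem \ref{th:clt}}\label{sec:pf1}

Put $\xi_{i0}=n^{1/2}w_i(y_i+\phi_i)$ and $\xi_{ij}=n^{1/2}w_i\eps_{ij}/m$ for
$1\le j\le m$. If \eqref{eq:lin} holds, averaging Proposition \ref{prop} over
$j$ gives
\[
n^{1/2}(\hat\Delta_\mi-\Delta)=\sum_{i=1}^n\sum_{j=0}^m\xi_{ij}+o_p(1).
\]
The variables $y_i+\phi_i+m^{-1}\sum_j\eps_{ij}$ are independent, centered,
square integrable and identically distributed within each arm. Given $O_i$, the
$\eps_{ij}$ are independent and centered, so there are no cross terms in the
variance. The classical central limit theorem gives the limit
$\mathcal N(0,V)$.

It remains to verify \eqref{eq:lin} in Example \ref{eg}. It is an identity in
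a)--c). In d), the estimators of $\rho_0$ and $\rho_1$ have errors
$O_p(n^{-1/2})$ by Proposition \ref{prop}, and Taylor's formula applies.

For e), fix $a$ and $j$ and omit them from the notation. For real $x$, put
$t_n=q+n^{-1/2}x$. Apply Proposition \ref{prop} with the measure
$\iota_{t_n}-\iota_q$ in arm $a$ and zero in the other arm. By \eqref{eq:cont}
and dominated convergence, $\E(y_i+\phi_i+\eps_{ij})^2\to0$. Hence
$(\hat S-S)(t_n)-(\hat S-S)(q)=o_p(n^{-1/2})$, and so
\[
n^{1/2}\{\hat S(t_n)-\alpha\}/f=Q_n-x+o_p(1),\qquad
Q_n=n^{1/2}\{\hat S(q)-S(q)\}/f.
\]
Here $Q_n=O_p(1)$, again by Proposition \ref{prop}. Since $\hat S$ is monotone,
its quantile $\hat q$ satisfies $n^{1/2}(\hat q-q)\le x$ when the left side is
negative, and $n^{1/2}(\hat q-q)\ge x$ when it is positive. Use this at the
finitely many points of a grid of mesh $\gamma$ covering
$[-z-2\gamma,z+2\gamma]$. Outside an event of vanishing probability,
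$|Q_n|\le z$ then implies $|n^{1/2}(\hat q-q)-Q_n|\le2\gamma$. As $z$ and
$\gamma$ are arbitrary, $n^{1/2}(\hat q-q)=Q_n+o_p(1)$, which gives
\eqref{eq:lin}. \qed

\section{Proof of Theorem \ref{th:wb}}\label{sec:pf2}

First, we show that
\begin{equation}\label{eq:ms}
\sum_{i,j}(\hat\xi_{ij}-\xi_{ij})^2\pto0.
\end{equation}
Since $\hat\phi_k-\phi_k=\sum_iw_i(\hat K_{ik}-K_{ik})+r_k$, this sum is at
most
\[
\frac Cn\sum_i\Big\{r_i^2+(\hat y_i-y_i)^2
+\sum_{j=1}^m(\hat\eps_{ij}-\eps_{ij})^2\Big\}
+\frac C{n^2}\sum_{i,k}(\hat K_{ik}-K_{ik})^2.
\]
The $r_i$ are negligible by \eqref{eq:proj}. By \eqref{eq:c3}, with probability
tending to one the other three differences are bounded by $C$, $C$ and
$CF_iF_k$ for all indices. Truncate them at these bounds and take expectations.
The terms with $i=k$ contribute $O(n^{-1})$. By symmetry within arms and
dominated convergence, it is enough to show that $\hat y_i\pto y_i$,
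$\hat\eps_{ij}\pto\eps_{ij}$ and $\hat K_{ik}\pto K_{ik}$ for fixed subjects
$i\ne k$.

Each of these statements has the form
$\int\hat h\de\hat\nu_a\pto\int h\de\nu_a$, with integrands that obey bounds of
the same kind. The functions $\hat p_i$ and $\hat\kappa_{ik}$ are uniformly
consistent by \eqref{eq:taylor} and \eqref{eq:c3}. So is $\hat S_{a,\mi}$,
which is monotone and, by Proposition \ref{prop}, pointwise consistent for a
continuous limit. Together with \eqref{eq:cont}, this shows in all three cases
that, for each fixed $t$,
\[
\hat h(\hat t)\pto h(t)\quad\text{whenever}\quad\hat t\pto t.
\]
For quantiles, take $\hat t=\hat q_a$. Otherwise, take $\hat t=t$. Dominated
convergence gives $\int|\hat h-h|\de|\nu_a|\pto0$, and consistency in total
variation gives $\int\hat h\de(\hat\nu_a-\nu_a)\pto0$. This proves
\eqref{eq:ms}.

Second, $\sum\xi_{ij}^2\pto V$ by the law of large numbers, and
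$\max|\xi_{ij}|\pto0$ because $\E\sum\xi_{ij}^4=O(n^{-1})$. By \eqref{eq:ms},
also $\hat V=\sum\hat\xi_{ij}^2\pto V$ and $\max|\hat\xi_{ij}|\pto0$. Let
$\bP^*$ denote probability given the data and imputations, and let $\Phi$ be
the standard normal distribution function. The Berry--Esseen inequality for
independent summands yields
\[
\sup_r\left|\bP^*(n^{1/2}W^*\le r)-\Phi(r/\hat V^{1/2})\right|
\le\frac{C\sum|\hat\xi_{ij}|^3}{\hat V^{3/2}}
\le\frac{C\max|\hat\xi_{ij}|}{\hat V^{1/2}}\pto0.
\]
Both $\Phi(r/\hat V^{1/2})$ and, by Theorem \ref{th:clt},
$\bP\{n^{1/2}(\hat\Delta_\mi-\Delta)\le r\}$ tend to $\Phi(r/V^{1/2})$
uniformly in $r$, the former in probability. This proves the theorem for
$\bP^*$. The supremum in question is at most $1$, so it also tends to zero in
mean. Averaging over the imputations gives the statement conditional on
$O_{1:n}$.

Lastly, let the $u_{ij}+1$ be multinomial counts from $J=(1+m)n$ equiprobable
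draws. Under $\bP^*$, $n^{1/2}W^*$ is then a sum of $J$ independent draws from
the centered $\hat\xi_{ij}$. Each draw is bounded by $2\max|\hat\xi_{ij}|$. The
total variance is $\hat V-J^{-1}(\sum\hat\xi_{ij})^2$, which tends to $V$ in
probability by \eqref{eq:ms} and $\sum\xi_{ij}=O_p(1)$. The Berry--Esseen
inequality applies as before. \qed

\end{document}
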